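\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PR}{\mathsf{P}}
\DeclareMathOperator{\EE}{E}
\DeclareMathOperator{\cov}{cov}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ns}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Estimation of exponentially small excursion volumes\\ of a Gaussian process in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{Abstract} --- Let $\xi$ be a Gaussian process on $\RR^d$ with a Mat\'ern covariance of fixed regularity. We ask how many evaluations of $\xi$ are needed to estimate the Gaussian volume of an excursion set with a small relative error, when $d$ is large and the volume may be as small as $e^{-L}$. The first part of the paper shows that $d^{O(\log d)}$ points chosen in advance are enough for $L$ up to any multiple of $d$, however rough $\xi$ is, and that this order is optimal for fixed designs when $L$ is proportional to $d$. The second part gives a sequential algorithm that uses only $L^{O(1)}$ evaluations. It applies for $L\leq cd$ if $\xi$ is twice differentiable, and for $L\leq cd/\log^4d$ otherwise. Sequential design therefore brings a superpolynomial gain. We also exhibit non-Gaussian inputs for which no sequential design improves on $d^{\Theta(\log d)}$.

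\noindent\rule{\textwidth}{.2pt}

\section{Introduction}

This paper is about the number of evaluations of a function $f:\RR^d\to\RR$ that are needed to estimate
\begin{equation}
  \mathcal P_u:=\PR\{f(X)\geq u\}
\end{equation}
with a small relative error, when $d$ is large and $\mathcal P_u$ is very small. The random vector $X$ has a known distribution $\mu$, so that $\mathcal P_u$ is the volume $\abs{A_u(f)}:=\mu(A_u(f))$ of the excursion set
\begin{equation}
  A_u(f):=\{x\in\RR^d: f(x)\geq u\}.
\end{equation}

This is the difficult case of reliability analysis: the system has many uncertain inputs, it rarely fails, and each simulation is costly. \citet{VP06} proposed to model $f$ by a Gaussian process $\xi$ and to replace it by a Kriging predictor. For a spectral density decaying like $\abs{\cdot}^{-2\nu}$, their bound improves on Monte Carlo when $\nu>3d/2$, that is, when $\xi$ has more than $d$ derivatives. The bound rests on the fill distance of the design. Since $e^{o(d)}$ points leave the fill distance of the unit ball close to one, it suggests that Kriging is of no use for rare events in high dimension.

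We show that the opposite holds under the same kind of model. The volume can be estimated without filling the space and without locating the excursion set, because it is determined by a polynomial component of $\xi$ of logarithmic degree. The rest of the process matters only through its variance. In Section~\ref{sec:fixed}, we deduce that volumes down to $e^{-L}$, with $L=O(d)$, can be estimated from a fixed design of size $n$, where
\begin{equation}\label{eq:size}
  \log n\leq C\,\frac{\log L\,\log d}{\log(2+d/L)},
\end{equation}
for every fixed value of $\nu-d/2>0$ (Theorem~\ref{thm:upper}). For Gaussian inputs and $L\geq d^{0.995}$, a range that contains the whole superpolynomial regime, (\ref{eq:size}) is optimal up to the constant (Theorem~\ref{thm:lower}).

The next question is what can be gained by choosing the points sequentially. Section~\ref{sec:seq} gives an algorithm for Gaussian inputs whose cost is a fixed power of $L$ (Theorem~\ref{thm:seq}). It also shows that no such gain is possible over the whole class of inputs covered by Theorem~\ref{thm:upper} (Theorem~\ref{thm:limit}). Section~\ref{sec:example} compares the bounds on an example. The standard facts used in the proofs are stated in the Appendix.

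\section{Excursion set volume estimation from a fixed design}
\label{sec:fixed}

Throughout, $f$ is a sample path of a continuous, centered, stationary Gaussian process $\xi$ with the known Mat\'ern covariance
\begin{equation}\label{eq:matern}
  k(h)=\int_0^\infty e^{-t\abs h^2/2}\,m(dt),\qquad m(dt)\propto t^{-s-1}e^{-b/t}\,dt .
\end{equation}
Here $m$ is a probability measure, and $s,b>0$ do not depend on $d$. The spectral density is proportional to $(2b+\abs\cdot^2)^{-\nu}$ with $\nu=s+d/2$. With $\alpha:=\min(s,1)/2$, we have $1-k(h)\leq C\abs h^{2\alpha}$.

The reference distribution of the inputs is $\gamma:=\mathcal N(0,I_d/d)$. Equivalently, the inputs are standard normal and the range of the covariance is proportional to $\sqrt d$. This is the scaling under which the correlation of $\xi$ at two independent inputs stays away from $0$ and~$1$.

Write $V(u):=\abs{A_u(\xi)}$. Given a parameter $L$, we look for an estimator $\widehat V$ such that
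\begin{equation}\label{eq:goal}
  \PR\big\{\abs{\widehat V-V(u)}\leq V(u)/L+e^{-L}\big\}\geq 1-C/L .
\end{equation}
On this event, the relative error is at most $2/L$ as soon as $V(u)\geq Le^{-L}$. We fix $A\geq1$ and assume that
\begin{equation}\label{eq:range}
  L_0\leq L\leq Ad,\qquad \mu\leq e^L\gamma .
\end{equation}
For $L=d$, this allows for instance the uniform distribution on $[-d^{-1/2},d^{-1/2}]^d$.

The positive constants $c$, $C$ and $L_0$ depend only on $s$, $b$ and $A$. The first two may change from line to line, and $L_0$ is large enough. We write $\Psi$ for the standard Gaussian tail function, $\Sp$ for the unit sphere of $\RR^d$, and $\omega$ for the uniform probability on $\Sp$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $d\to\infty$, uniformly in the designs and thresholds considered.

\subsection{Monte Carlo and other methods}

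Monte Carlo needs on the order of $e^L$ evaluations to estimate a volume $e^{-L}$. Subset simulation \citep{AB01} reduces this to a power of $L$, provided that its Markov chains mix quickly on the excursion sets. Methods built around a most probable failure point rely on a smooth boundary \citep[see][for high dimensions]{WKT26}. For Lipschitz functions, the optimal deterministic error is of order $n^{-1/(d-1)}$ under a condition on the level set \citep{BCGM21}. The stepwise uncertainty reduction strategies of \citet{VP06} were developed by \citet{Bect12}, and \citet{BBG19} proved consistency, in fixed dimension, for several of them.

The restriction of $\xi$ to a sphere is a mixed spherical spin glass, and $V(u)$ is analogous to a partition function. For polynomial Hamiltonians whose coefficients are all given, sampling and counting algorithms are known at high temperature \citep{GJ19,HMP24}. In particular, \citet{Bencs25} obtain a running time $d^{O(\log d)}$ in the second moment regime, for models of bounded degree without a linear term. Our problem differs in that only point values are observed, all degrees are present, and $\xi$ may be nowhere differentiable. Moreover, $A$ is arbitrary in~(\ref{eq:range}), so Theorem~\ref{thm:upper} has no high temperature assumption.

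\subsection{Estimation based on a polynomial component}

\citet{GMMM21} showed that kernel regression in high dimension learns a polynomial of low degree and treats the remainder as noise. We prove a statement of this kind for exponentially small volumes. The tool is a second moment computed conditionally on low order terms, in the spirit of \citet{ALR87}.

\subsubsection{Reduction to a low degree}

Define $\lambda\in(0,1)$ by $\lambda^2=1-e^{-48L/(d-2)}$, and let $p\geq0$ be the smallest integer such that $\lambda^{p+1}\leq L^{-7}$. Under~(\ref{eq:range}), $\log(1/\lambda)\geq c\log(2+d/L)$. Hence
\begin{equation}\label{eq:degree}
  p\leq C\log L/\log(2+d/L).
\end{equation}

\begin{lem}\label{lem:self}
Let $\eta$ be a continuous, centered, rotation invariant Gaussian process on $\Sp$. Let $S$ be its projection in $L^2(\omega)$ on the polynomials of degree at most $p$, and let $\sigma^2>0$ be the variance of $\eta-S$ at a point. For any measure $\mu'\leq e^L\omega$ and any $u$, the quantity $w:=\int\Psi((u-S)/\sigma)\,d\mu'$ satisfies
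\[
  \EE\big[(\mu'\{\eta\geq u\}-w)^2\mid S\big]^{1/2}\leq CL^{-3}w+2e^{-5L}.
\]
\end{lem}

\begin{proof}
The process $\eta-S$ is independent of $S$, so $w$ is the conditional mean of $\mu'\{\eta\geq u\}$. The conditional variance is the integral, under $\mu'\otimes\mu'$, of the conditional covariance of $\one_{\eta(\theta)\geq u}$ and $\one_{\eta(\theta')\geq u}$. Put $z_\theta=(u-S(\theta))/\sigma$, and define $q$ by $(1-q^2)^{(d-2)/2}=e^{-12L}$.

By~(\ref{eq:cap}), the pairs with $\abs{\ip\theta{\theta'}}>q$ contribute at most $e^{2L}e^{-12L}$. If $\abs{z_\theta}$ or $\abs{z_{\theta'}}$ exceeds $5\sqrt L$, the covariance is at most $\Psi(5\sqrt L)\leq e^{-12L}$, so these pairs also contribute at most $e^{-10L}$.

For the remaining pairs, the correlation of $\eta-S$ is a convex combination of the numbers $P_j(\ip\theta{\theta'})$, $j>p$, where the $P_j$ are the Legendre polynomials of $\Sp$. By~(\ref{eq:legendre}), its modulus is at most $\lambda^{p+1}+e^{-12L}\leq2L^{-7}$. By~(\ref{eq:cov}), the covariance is then at most $CL^{-6}\Psi(z_\theta)\Psi(z_{\theta'})$. Thus the conditional variance is at most $CL^{-6}w^2+2e^{-10L}$.
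\end{proof}

We apply the lemma on a family of spheres. Put $\tau=L^{-4}$, and divide
\[
  I:=\{r>0:\abs{r-1}\leq4\sqrt{L/d}\}
\]
into $J\leq L^C$ intervals $I_i$ of length at most $L^{-5/\alpha}$, with midpoints $r_i$. Let $\pi_i=\gamma\{\abs x\in I_i\}$. Write $\pi_i\mu_i$ for the image under $x\mapsto x/\abs x$ of the restriction of $\mu$ to $\{\abs x\in I_i\}$. Then $\mu_i\leq e^L\omega$, and $\mu_i=\omega$ if $\mu=\gamma$. Let $S_i$ and $\sigma_i$ be associated with $\eta_i(\theta):=\xi(r_i\theta)$ as in Lemma~\ref{lem:self}. We have $\sigma_i>0$, because the covariance of $\eta_i$ is not a polynomial. Define
\begin{equation}\label{eq:W}
  W_i(u):=\int\Psi\Big(\frac{u-S_i}{\sigma_i}\Big)\,d\mu_i,\qquad W(u):=\sum_{i=1}^J\pi_iW_i(u).
\end{equation}

\begin{prop}\label{prop:red}
Assume~(\ref{eq:range}). For every $u$, with probability at least $1-C/L$,
\[
  \sup_{\abs{u'-u}\leq\tau}\abs{W(u')-V(u)}\leq CL^{-2}V(u)+e^{-2L}.
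\]
\end{prop}

\begin{proof}
Gaussian concentration gives $\gamma\{\abs x\notin I\}\leq e^{-6L}$, hence $\mu\{\abs x\notin I\}\leq e^{-5L}$. If $\abs x\in I_i$, the variance of $\xi(x)-\eta_i(x/\abs x)$ is at most $CL^{-10}$. This difference therefore exceeds $\tau$ in modulus with probability at most $e^{-5L}$. By Markov's inequality, with probability at least $1-2e^{-L}$, the points of these two exceptional kinds form a set of $\mu$-measure at most $e^{-4L}$.

The family $(\eta_i-S_i)_i$ is independent of the family $(S_i)_i$. Lemma~\ref{lem:self} and the conditional Markov inequality show that, for each $u'$,
\[
  \Big|\sum_i\pi_i\,\mu_i\{\eta_i\geq u'\}-W(u')\Big|\leq L^{-2}W(u')+e^{-4L}
\]
with probability at least $1-C/L$. Hence, for each $u$, with probability at least $1-C/L$,
\begin{equation}\label{eq:sandwich}
  (1-L^{-2})W(u+\tau)-2e^{-4L}\leq V(u)\leq(1+L^{-2})W(u-\tau)+2e^{-4L}.
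\end{equation}

It remains to control a small change of threshold. Write $\xi(x)=\xi'(x)+Gk(x)$, where $G=\xi(0)$ is standard normal and independent of $\xi'$. The function
\[
  H(g):=\log\big(e^{-2L}+\mu\{x:\abs x\in I,\ \xi'(x)+gk(x)\geq u\}\big)
\]
is nondecreasing, with values in $[-2L,1]$. Thus $\int[H(g+a)-H(g-a)]\,dg\leq2a(2L+1)$ for $a>0$. As $G$ has a bounded density,
\[
  \EE[H(G+C\tau)-H(G-C\tau)]\leq C'L^{-3}.
\]
Since $k(x)\geq c$ for $\abs x\in I$, a shift of $G$ by $C\tau$ dominates a shift of the threshold by $2\tau$. Therefore, with probability at least $1-C/L$,
\[
  V(u-2\tau)+e^{-2L}\leq e^{1/L^2}\big(V(u+2\tau)+e^{-2L}\big)+e^{-5L}.
\]
Combine this with~(\ref{eq:sandwich}) at $u-2\tau$ and at $u+2\tau$, and use the monotonicity of $V$ and $W$.
\end{proof}

\subsubsection{An upper bound}

Observe $\xi$ at the $n=JN$ points $r_i\theta_l$, where $\theta_1,\dots,\theta_N\in\Sp$, and let $\xi_n$ be the Kriging predictor. Let $\widehat S_i$ be the projection of $\theta\mapsto\xi_n(r_i\theta)$ on the polynomials of degree at most $p$. The estimator is
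\begin{equation}\label{eq:est}
  \widehat V:=\sum_{i=1}^J\pi_i\int\Psi\Big(\frac{u-\widehat S_i}{\sigma_i}\Big)\,d\mu_i .
\end{equation}

\begin{thm}\label{thm:upper}
Let $s>0$ and assume~(\ref{eq:range}). There is a design, which depends neither on $u$ nor on $\mu$, whose size satisfies~(\ref{eq:size}) and for which the estimator~(\ref{eq:est}) satisfies~(\ref{eq:goal}) for every $u$.
\end{thm}

\begin{proof}
The polynomials of degree at most $p$ on $\Sp$ form a space of dimension $D\leq(d+1)^p$. Its reproducing kernel $Z$ satisfies $Z(\theta,\theta)=D$, so $\ns\cdot_\infty^2\leq D\ns\cdot_2^2$ on this space.

Draw the $\theta_l$ independently from $\omega$. Given $\xi$, the average $N^{-1}\sum_l\eta_i(\theta_l)Z(\theta_l,\cdot)$ is an unbiased estimator of $S_i$. Its mean square error in $L^2(\omega)$, averaged over $\xi$, is at most $D/N$. The conditional mean of $S_i$ given the observations is $\widehat S_i$, which can only do better. Hence there is a deterministic choice of the $\theta_l$ such that
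\[
  \sum_i\EE\ns{\widehat S_i-S_i}_\infty^2\leq JD^2/N .
\]
Take $N=\lceil JD^2L^9\rceil$. With probability at least $1-1/L$, all these norms are at most $\tau$, and then $W(u+\tau)\leq\widehat V\leq W(u-\tau)$. Proposition~\ref{prop:red} gives~(\ref{eq:goal}). Finally, $n\leq L^C(d+1)^{2p}$, and~(\ref{eq:size}) follows from~(\ref{eq:degree}).
\end{proof}

The regularity $s$ affects only the constants. The theorem also covers the usual Bayesian estimator obtained by conditional simulation. Indeed, (\ref{eq:goal}) places $V(u)$ in an interval determined by the data, and the posterior median of $V(u)$ lies in the same interval with probability at least $1-2C/L$.

\subsubsection{A matching lower bound}

We need a second decomposition of $\xi$. Expanding $e^{t\ip xy}$ in~(\ref{eq:matern}) gives
\[
  k(x-y)=\sum_{j\geq0}c_j(\abs x,\abs y)\ip xy^j,\qquad c_j(r,r'):=\int e^{-t(r^2+r'^2)/2}\,\frac{t^j}{j!}\,m(dt).
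\]
Put $a_j(r):=\int e^{-tr^2/2}(t^j/j!)^{1/2}m(dt)$. The kernel $c_j(r,r')-a_j(r)a_j(r')$ is a covariance under $m$, so it is nonnegative definite. We may therefore realize $\xi$ as
\begin{equation}\label{eq:tensor}
  \xi(x)=\sum_{j\geq0}\ip{G_j(\abs x)}{x^{\otimes j}},\qquad G_j(r)=a_j(r)\,g_j+G'_j(r).
\end{equation}
The $d^j$ entries of $G_j$ are independent Gaussian processes with covariance $c_j$. The tensors $g_j$ are standard Gaussian, and all the $g_j$ and $G'_j$ are independent. Since $\xi(x)$ has unit variance, $a_j(r)r^j\leq1$. Restricting the integral to $t\in[j,j+1]$ gives, for some $c_*\in(0,1)$,
\begin{equation}\label{eq:aj}
  a_j(r)\geq c_*^{\,j}\qquad(j\geq1,\ 0<r\leq2).
\end{equation}

\begin{thm}\label{thm:lower}
Let $s>0$, $\mu=\gamma$, $u>0$ and $d^{0.99}\leq u^2\leq cd$. Then $V(u)\geq e^{-Cu^2}$ w.h.p. For every fixed design of $n$ points in $\RR^d$ with
\[
  \log n\leq c\,(\log d)^2/\log(d/u^2),
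\]
and every estimator $\widehat V$ based on it,
\[
  \PR\big\{\abs{\log(\widehat V/V(u))}\leq d^{1/5}\big\}\leq1/2+o(1).
\]
\end{thm}

\begin{proof}
The excursion set leans towards the random direction $e:=g_1/\abs{g_1}$. We shall raise $\xi$ in this direction without changing the observations.

Let $v(r)^2$ be the variance of $\xi(x)-G_0(\abs x)$ at $\abs x=r$, and put $v=v(1)$, $a=a_1(1)$. Fix $\varepsilon\in(0,1/24]$ such that
\begin{equation}\label{eq:eps}
  \frac{(1-2\varepsilon)^2}{2v^2-a^2}>\frac{(1+6\varepsilon)^2}{2v^2}.
\end{equation}
Then fix $\delta\in(0,1/2]$ such that $v(r)\geq(1-\varepsilon)v$ and $v(r)^2-r^2a_1(r)^2\leq v^2-a^2/2$ for $\abs{r-1}\leq\delta$. Let $\Sigma=\{x:\abs{\abs x-1}\leq\delta\}$ and $z=(1+6\varepsilon)u/v$. If the constant $c$ in $u^2\leq cd$ is small enough, then $z^2\leq\varepsilon^4(d-1)/2$ and $\gamma(\Sigma^c)=o(\Psi(z))$. The law of the continuous process $G_0$ does not depend on $d$, so $\sup_\Sigma\abs{G_0}\leq\sqrt u$ w.h.p.

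\emph{Step 1: size of the volume.} We combine a second moment with concentration, as in \citet{Fri90}. The process $\eta(x)=(\xi(x)-G_0(\abs x))/v(\abs x)$ has unit variance, and its correlation is at most $\abs{\ip xy}/(\abs x\abs y)$. Let $U(y)=\gamma\{\eta\geq y\}$. Then $\EE U(z)=\Psi(z)$, and~(\ref{eq:cap}) and~(\ref{eq:tails}) give
\[
  \EE U(z)^2\leq e^{-z^2/(1+\varepsilon^2)}+(1-\varepsilon^4)^{(d-1)/2}\leq2e^{-(1-\varepsilon^2)z^2}.
\]
By the Paley--Zygmund inequality, $Q:=\sup\{y:U(y)\geq\Psi(z)/2\}$ satisfies $\PR\{Q\geq z\}\geq e^{-2\varepsilon^2z^2}$ for large $d$. Now $Q$ is a $1$-Lipschitz function of $\eta$ for the uniform norm. By Gaussian concentration, its median is at least $(1-2\varepsilon)z$, and $Q>(1-3\varepsilon)z$ w.h.p. Since $(1-\varepsilon)(1-3\varepsilon)(1+6\varepsilon)\geq1+\varepsilon$, we get, w.h.p.,
\begin{equation}\label{eq:Vlow}
  V(u)\geq\Psi(z)/2-\gamma(\Sigma^c)\geq\Psi(z)/4 .
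\end{equation}
This proves the first assertion.

\emph{Step 2: position of the excursion set.} Put $q=\varepsilon u/(4\sqrt d)$ and $\Sigma_+=\{x\in\Sigma:\ip xe\geq q\}$. W.h.p., $\abs{g_1}\leq2\sqrt d$, and then $a_1(\abs x)\ip{g_1}x\leq\varepsilon u$ on $\Sigma\setminus\Sigma_+$. At a point of this set where $\xi\geq u-1$, we thus have
\[
  \xi(x)-G_0(\abs x)-a_1(\abs x)\ip{g_1}x\geq(1-2\varepsilon)u .
\]
The left side has variance at most $v^2-a^2/2$. By~(\ref{eq:eps}), the expected volume of the points of $\Sigma$ that satisfy this inequality is $o(\Psi(z))$. With~(\ref{eq:Vlow}), it follows that, w.h.p.,
\begin{equation}\label{eq:align}
  \gamma\big(\{\xi\geq u-1\}\setminus\Sigma_+\big)\leq V(u)/2 .
\end{equation}

\emph{Step 3: sensitivity to the threshold.} Let $\Delta=u^{-1/2}$. Apply Proposition~\ref{prop:red} with $L=z^2\leq d$. By~(\ref{eq:Vlow}), w.h.p., $V(u)\leq2W(u)$ and $W(u-\Delta)\leq2V(u-\Delta)$.

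As $\EE W_i(u)=\Psi(u)$ and $J\leq d^C$, w.h.p.\ $W_i(u)\leq\Psi(u/2)$ for all $i$. By~(\ref{eq:sup}), w.h.p.\ $\ns{S_i}_\infty\leq C\sqrt d$ for all $i$. By Bernstein's inequality, $(\theta,y)\mapsto S_i(\theta)+\sigma_iy$ is then Lipschitz with constant $\Lambda=C\log d$ on the product of $\RR$ and the sphere rescaled to radius $\sqrt{d-2}$. Under $\omega\otimes\mathcal N(0,1)$, its excursion set above $u$ has measure $W_i(u)$. The isoperimetric inequality and~(\ref{eq:tails}) give $W_i(u-\Delta)\geq e^{u\Delta/(3\Lambda)}W_i(u)$. Summing over $i$, we obtain, w.h.p.,
\begin{equation}\label{eq:steep}
  V(u-\Delta)\geq\exp(d^{0.24})\,V(u).
\end{equation}

\emph{Step 4: an invisible perturbation.} Let $j$ be the largest integer such that $(c_*q)^j\geq d^{-1/10}$. For large $d$, we have $16\leq j\leq\log d$ and $j\geq c\log d/\log(d/u^2)$. It is thus enough to treat designs $x_1,\dots,x_n$ with $n\leq d^{j/2}$.

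Let $\Pi$ be the orthogonal projection on the span of the $x_l^{\otimes j}$. The second moment matrix of $e^{\otimes j}$ has squared Hilbert--Schmidt norm $\EE\ip e{e'}^{2j}\leq(2j/d)^j$, where $e'$ is an independent copy of $e$. Hence
\[
  \EE\abs{\Pi e^{\otimes j}}^2\leq\sqrt n\,(2j/d)^{j/2}\leq(4j^2/d)^{j/4}\leq d^{-3},
\]
and $\abs{\Pi e^{\otimes j}}\leq1/d$ w.h.p.

Define $\tilde\xi$ by replacing $g_j$ with $g_j+d^{-1/20}(e^{\otimes j}-\Pi e^{\otimes j})$ in~(\ref{eq:tensor}). The processes $\xi$ and $\tilde\xi$ agree on the design. Their laws are within $d^{-1/20}$ in total variation, because $e$ is independent of $g_j$. On $\Sigma_+$, by~(\ref{eq:aj}), w.h.p.,
\[
  \tilde\xi-\xi\geq d^{-1/20}\big((c_*q)^j-1/d\big)\geq\Delta .
\]
By~(\ref{eq:align}) and~(\ref{eq:steep}), $\abs{A_u(\tilde\xi)}\geq V(u-\Delta)/2>\exp(2d^{1/5})V(u)$ w.h.p. The estimator takes the same value for both processes, so it cannot then be within a factor $\exp(d^{1/5})$ of both volumes. The two probabilities of success differ by $o(1)$, and their sum is at most $1+o(1)$.
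\end{proof}

Take $u^2=c\min(L,d)$ with $c$ small. Theorems~\ref{thm:upper} and~\ref{thm:lower} then show that, for $\mu=\gamma$ and $d^{0.995}\leq L\leq Ad$, the smallest size $n$ of a fixed design that achieves~(\ref{eq:goal}) at every threshold satisfies
\begin{equation}\label{eq:order}
  \log n\asymp\frac{(\log d)^2}{\log(2+d/L)}.
\end{equation}
This remains true if the design is allowed to depend on $u$.

\section{Acceleration by a sequential design}
\label{sec:seq}

\subsection{Pointwise access to the polynomial component}

The design of Theorem~\ref{thm:upper} pays for all the coefficients of $S_i$. A sequential design can instead ask for values of $S_i$ at the points that matter. These values are not observed, but the next lemma shows that each of them has a polynomial cost.

\begin{lem}\label{lem:filter}
Let $L\leq d$ and $B\geq1$, and let $d$ be large enough in terms of $B$. For each $i$, the following holds for all sample paths outside an event of probability $2e^{-d}$. Given any $\theta\in\Sp$, a randomized procedure using $d^{C_B}$ evaluations of $\xi$ returns $S_i(\theta)$ within $d^{-B}$, with probability at least $1-e^{-d}$.
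\end{lem}

\begin{proof}
We combine averages over parallels around $\theta$. Let $p'=\max(p,\lceil\log d\rceil)$ and $K=Mp'$, where the integer $M$ depends only on $B$ and is chosen below. For a polynomial $R=\sum_{j\leq K}y_jP_j$, put $T(R)=\sum_{j\leq p}y_j$. We first bound this linear form when $\abs R\leq1$ on $[-1/2,1/2]$.

By V.~Markov's inequality, the coefficient of $t^l$ in $R$ is at most $(2K)^l/l!$ in modulus. By~(\ref{eq:rec}), $T(t^l)$ is the probability that a nearest neighbor walk started at $0$ is at most $p$ after $l$ steps, each step going down with probability at most $K/d$. For $l\geq2p'$, this requires at least $l/4$ downward steps, so $T(t^l)\leq2^l(K/d)^{l/4}$. Therefore, if $M$ and then $d$ are large enough,
\[
  \abs{T(R)}\leq\sum_{l\leq2p'}\frac{(2K)^l}{l!}+\exp\big(4K(K/d)^{1/4}\big)\leq(eM)^{2K/M}+2\leq e^{K/10}.
\]

By the Hahn--Banach theorem, there is a signed measure $\rho$ on $[-1/2,1/2]$, of total variation at most $e^{K/10}\leq d^{C_B}$, such that $\int P_j\,d\rho=\one_{j\leq p}$ for all $j\leq K$. For $j>K$, (\ref{eq:legendre}) with $q=1/2$ gives
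\[
  \Big|\int P_j\,d\rho\Big|\leq2e^{K/10}2^{-K/2}\leq d^{-B-1},
\]
again if $M$ is large enough.

Let $Y$ be uniform on the unit sphere of $\theta^\perp$, and put
\[
  S'(\theta):=\int\EE_Y\eta_i\big(t\theta+\sqrt{1-t^2}\,Y\big)\,\rho(dt).
\]
This operation multiplies the harmonic component of degree $j$ by $\int P_j\,d\rho$. Hence~(\ref{eq:sup}) applies to $d^{B+1}(S'-S_i)$, as well as to $\eta_i$. Outside an event of probability $2e^{-d}$, we get $\ns{S'-S_i}_\infty\leq d^{-B}/2$ and $\ns{\eta_i}_\infty\leq C\sqrt d$. Then $S'(\theta)$ is the mean of a random variable that is bounded by a power of $d$ and costs one evaluation to sample. Hoeffding's inequality concludes the proof.
\end{proof}

\subsection{An annealing algorithm}

Let $\mu=\gamma$. We estimate each $W_i$ separately. Choose a fixed smooth function $\chi:[0,\infty)\to[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. On $\RR^d\times\RR$, with the standard Gaussian measure $\Gamma$, define
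\[
  F(y,y_0):=\chi(\abs y/\sqrt d)\,S_i(y/\abs y)+\sigma_iy_0 .
\]
For every $u$,
\begin{equation}\label{eq:FW}
  \abs{\Gamma\{F\geq u\}-W_i(u)}\leq e^{-cd},\qquad\Gamma\{F\geq u\}\geq W_i(u)/2 .
\end{equation}
Let $\Gamma_\beta$ be the probability measure proportional to $e^{\beta F}\Gamma$, with expectation $\EE_\beta$. Let $\psi$ equal $0$ below $u-\tau$ and $1$ above $u$, and be linear in between. With $f_\beta:=e^{-\beta(F-u)}\psi(F)$, we have for every $\beta\geq0$
\begin{equation}\label{eq:path}
  \int\psi(F)\,d\Gamma=\exp\Big(\int_0^\beta\EE_{\beta'}F\,d\beta'-\beta u\Big)\,\EE_\beta f_\beta .
\end{equation}
The algorithm is as follows, with $\beta_*=C\sqrt L$.
\begin{enumerate}
\item For each $i$ and each $\beta$ in a fine grid of $[0,\beta_*]$ containing $0$, sample from $\Gamma_\beta$ by the Langevin algorithm, and estimate $\EE_\beta F$ and $\EE_\beta f_\beta$. Values of $F$ come from Lemma~\ref{lem:filter}, and gradients from finite differences.
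\item For each $i$, select the $\beta$ with the largest estimate of $\EE_\beta f_\beta$. Let $\widehat W_i$ be the resulting estimate of~(\ref{eq:path}), the integral over $\beta'$ being replaced by a Riemann sum.
\item Return $\widehat V=\sum_i\pi_i\widehat W_i$.
\end{enumerate}
Formula~(\ref{eq:path}) is a path sampling identity \citep{GM98}. The use of Langevin samplers for normalizing constants is classical \citep[e.g.][]{BDM18}, as is the use of convexity for smooth spin glasses at high temperature \citep{GJ19}. Proposition~\ref{prop:red} and Lemma~\ref{lem:filter} make these tools available for a rough process.

\begin{thm}\label{thm:seq}
Let $\mu=\gamma$ and $L\geq L_0$. Assume that $L\leq cd$ if $s>2$, and that $L\leq cd/\log^4d$ if $0<s\leq2$. For every $u$, there is a randomized sequential design with at most $L^C$ evaluations, and an estimator based on it, that satisfy~(\ref{eq:goal}).
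\end{thm}

\begin{proof}
For $L\leq\sqrt d$, this follows from Theorem~\ref{thm:upper}. Assume $L>\sqrt d$, so that $p\geq1$ and it is enough to use $d^C$ evaluations. Put $u_0=2\sqrt L$. If $u>u_0$, then $\EE V(u)\leq e^{-2L}$ and $\widehat V=0$ satisfies~(\ref{eq:goal}). Assume therefore $u\leq u_0$, and run the algorithm above. For $c$ small, all the $r_i$ lie in $[1/2,2]$. Fix $i$. The exceptional events for $\xi$ below have probability $O(e^{-L})$, which allows a union bound over $i$.

\emph{Step 1: the path reaches the threshold.} The harmonic component of degree one of $\eta_i$ is $\sqrt{b_1}\ip g\theta$, where $g$ is standard Gaussian and $b_1\geq r_i^2a_1(r_i)^2\geq c$ by~(\ref{eq:tensor}). When $\abs g\geq\sqrt d/2$, this component exceeds $3u_0$ on a cap of measure at least $e^{-CL}$, by~(\ref{eq:cap}).

At each $\theta$, the rest of $S_i(\theta)+\sigma_iy_0$ is centered Gaussian, has variance at most one, and is independent of $g$. By Markov's inequality, with probability at least $1-2\Psi(u_0)$, it exceeds $-u_0$ for at least half of the pairs $(\theta,y_0)$ with $\theta$ in the cap. Then $\Gamma\{F\geq2u_0\}\geq e^{-CL}/4$ by~(\ref{eq:FW}). Hence
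\begin{equation}\label{eq:reach}
  \Gamma_{\beta_*}\{F<u\}\leq4e^{CL-\beta_*u_0}\leq1/2
\end{equation}
if the constant in $\beta_*$ is large enough.

\emph{Step 2: the measures are log-concave.} We claim that $S_i$ and its first two derivatives along great circles are bounded by $H\sqrt d$, where $H=C\log^2d$ in general and $H=C$ if $s>2$. The general bound follows from~(\ref{eq:sup}) and Bernstein's inequality.

For $s>2$, these derivatives of $\eta_i$ are Gaussian processes indexed by pairs of orthonormal vectors. They are bounded and H\"older in mean square, because $m$ has a finite moment of order greater than two. The constants do not depend on $d$, since two such pairs span at most four dimensions. The same bounds hold for $S_i$, which is an independent summand of $\eta_i$. So~(\ref{eq:sup}) applies to these derivatives directly.

It follows that $\abs{\nabla F}\leq CH\leq d$ and $\ns{\nabla^2F}\leq CH/\sqrt d$. By the assumption on $L$, $\beta_*\ns{\nabla^2F}\leq1/2$. For $\beta\leq\beta_*$, the Hessian of the potential of $\Gamma_\beta$ thus has its spectrum in $[1/2,3/2]$. In particular, the derivative of $\beta\mapsto\EE_\beta F$, which is the variance of $F$, is at most $2d^2$. Also $\abs{\EE_\beta F}\leq d^C$.

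\emph{Step 3: the last factor of~(\ref{eq:path}) is not small.} If $\Gamma\{F\geq u\}\geq1/2$, then $\EE_0f_0\geq1/2$. Otherwise $\abs u\leq C\sqrt d$, and by~(\ref{eq:reach}) and continuity there is $\beta\leq\beta_*$ such that $\Gamma_\beta\{F<u\}=1/2$. The isoperimetric inequality gives $\Gamma_\beta\{u\leq F<u+\tau\}\geq c\tau/d$. As $\beta_*\tau\leq1$, we get $\EE_\beta f_\beta\geq c\tau/d$.

By~(\ref{eq:path}), the derivative of $\log\EE_\beta f_\beta$ is $u-\EE_\beta F$. In both cases, a grid of mesh $d^{-C}$ therefore contains a point where $\EE_\beta f_\beta\geq d^{-6}$.

\emph{Step 4: cost.} By Steps 2 and 3, it is enough to estimate polynomially many expectations within $d^{-10}$. Then $\widehat W_i$ approximates~(\ref{eq:path}) with relative error at most $L^{-2}$.

The functions $F$ and $f_\beta$ have Lipschitz constants at most $d^C$. Since $\nabla^2F$ is bounded, finite differences and Lemma~\ref{lem:filter} give $F$ and $\nabla F$ within any prescribed inverse power of $d$, at a polynomial cost. For the analysis, we may replace the rare inaccurate answers of Lemma~\ref{lem:filter} by exact values. This changes the run with probability at most $d^Ce^{-d}$.

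Start the Langevin algorithm at the origin, whose Wasserstein distance to $\Gamma_\beta$ is at most $d^C$. By~(\ref{eq:lmc}), polynomially many steps bring this distance below any prescribed inverse power $\epsilon$ of $d$. Couple $N$ independent runs with exact samples and use the variance bound of the Appendix. The empirical mean of a $\Lambda$-Lipschitz function then has root mean square error at most $\Lambda(\epsilon+\sqrt{2/N})$. By Chebyshev's inequality, $d^C$ evaluations make all the estimates accurate, for all $i$, with probability at least $1-1/d$.

On this event, (\ref{eq:FW}) gives
\[
  (1-L^{-2})W(u)-e^{-2L}\leq\widehat V\leq(1+L^{-2})W(u-\tau)+e^{-2L},
\]
and Proposition~\ref{prop:red} yields~(\ref{eq:goal}).
\end{proof}

\subsection{A limit to acceleration}

Theorem~\ref{thm:upper} holds for every $\mu\leq e^d\gamma$, whereas Theorem~\ref{thm:seq} uses Gaussian inputs. The next result shows that some restriction is necessary. Over the larger class, the order $d^{\Theta(\log d)}$ is optimal among all strategies, including stepwise uncertainty reduction and subset simulation.

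\begin{thm}\label{thm:limit}
Let $s>0$. For large $d$, there are a set $T$ with $\gamma(T)\geq e^{-d}$ and a threshold $u$ such that the following holds for $\mu=\gamma(\,\cdot\mid T)$. W.h.p., $V(u)\geq\exp(-d^{1/20})$. For every sequential design, randomized or not, with $n\leq d^{\,c\log d}$ evaluations in $\RR^d$, and for every estimator,
\[
  \PR\{V(u)/2\leq\widehat V\leq2V(u)\}<0.99 .
\]
\end{thm}

\begin{proof}
We split the inputs into many groups, so that the volume is governed by the few highest of them, as in the random energy model of \citet{Der81}.

\emph{Step 1: construction.} Write $x=(x',x'')\in\RR^{d_1}\times\RR^{d_2}$, with $d_1=\lfloor\sqrt d\rfloor$. Put $L=d^{1/20}$, $z=d^{1/50}$ and $M=\lfloor1/(20\Psi(z))\rfloor$. By~(\ref{eq:cap}) and a union bound, there are unit vectors $e_1,\dots,e_M\in\RR^{d_1}$ whose scalar products are at most $d^{-1/5}$ in modulus. With $h=L^{-5/\alpha}$, let
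\[
  T=\bigcup_{i\leq M}\{x:\abs{x'-e_i}\leq h,\ \abs{\abs{x''}-1}\leq h\}.
\]
The $M$ pieces are disjoint and have the same Gaussian measure, which is $e^{-d/2-o(d)}$.

Consider the processes $\theta\mapsto\xi(e_i,\theta)$ on the unit sphere of $\RR^{d_2}$. Their means over this sphere can be written $G+v\zeta_i$, where $G$ is the contribution of the monomials of~(\ref{eq:tensor}) that do not involve $x'$, and the $\zeta_i$ are standard normal. The covariance of $\zeta_i$ and $\zeta_l$ is a power series in $\ip{e_i}{e_l}$ with nonnegative coefficients and no constant term. For $i\neq l$, it is thus at most $d^{-1/5}$ in modulus. Let $\sigma^2$ be the variance of $\xi(e_i,\theta)-G-v\zeta_i$. The linear terms of~(\ref{eq:tensor}) show that $v,\sigma\in[c,1]$.

For this $L$, in dimension $d_2$, the degree in Lemma~\ref{lem:self} is $p=0$. The proof of~(\ref{eq:sandwich}), with $x$ now moved to $(e_i,x''/\abs{x''})$, shows that~(\ref{eq:sandwich}) holds w.h.p.\ for
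\[
  W(u)=\frac1M\sum_{i=1}^M\Psi\Big(\frac{u-G-v\zeta_i}{\sigma}\Big).
\]

\emph{Step 2: the volume detects a high group.} Let
\[
  u=5z/v,\qquad W_*=\frac1M\Psi\Big(\frac{u-G-vz}\sigma\Big),\qquad N=\#\{i:\zeta_i\geq z\}.
\]
W.h.p., $\abs G\leq z$ and $\abs{\zeta_1}\leq z$. Then $W_*$ and $W(u+\tau)$ are at least $e^{-Cz^2}$, which proves the first assertion. Moreover, a shift of $u$ by $\tau$ multiplies $W_*$ by $1+o(1)$. By~(\ref{eq:sandwich}) and~(\ref{eq:tails}), w.h.p.,
\begin{align}
  N\geq1&\ \Rightarrow\ V(u)\geq(1-o(1))W_*,\label{eq:high}\\
  N=0&\ \Rightarrow\ V(u)/W_*\leq o(1)+(1+o(1))\sum_ie^{-2z(z-\zeta_i)}\one_{\zeta_i<z}.\nonumber
\end{align}
Both $N$ and the last sum have mean $M\Psi(z)\leq1/20$. Markov's inequality, applied to the sum at level $1/6$, gives
\begin{equation}\label{eq:low}
  \PR\{V(u)\leq W_*/5\}\geq0.65-o(1).
\end{equation}
Also, by~(\ref{eq:cov}), $\EE N^2\leq21/400+o(1)$.

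\emph{Step 3: the data do not detect it.} Let $j=\lfloor c'\log d\rfloor$, and let $g$ be the part of $g_j$ whose indices all belong to the first block. Put $\phi_i=e_i^{\otimes j}$. Then
\[
  \zeta_i=\zeta_i^0+\sqrt\varepsilon\,\ip g{\phi_i},\qquad\varepsilon=a_j(\sqrt2)^2/v^2,
\]
where $\zeta_i^0$ is independent of $g$. By~(\ref{eq:aj}), $\varepsilon\geq1/z$ if $c'$ is small. We assume $1\leq n\leq d^{j/20}$.

Let $\mathcal F_0$ be generated by the random seed of the strategy and by everything in~(\ref{eq:tensor}) except $g$. Put
\[
  Q_i^0:=\PR\{\zeta_i\geq z\mid\mathcal F_0\}=\Psi(y_i),\qquad y_i:=(z-\zeta_i^0)/\sqrt\varepsilon .
\]
Using two independent copies of $g$, we see that $\EE Q_i^0Q_l^0$ is the probability that two standard normal variables both exceed $z$. Their correlation is $1-\varepsilon$ if $i=l$, and at most $d^{-1/5}$ in modulus otherwise. By~(\ref{eq:tails}) and~(\ref{eq:cov}),
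\[
  \sum_i\EE(Q_i^0)^2\leq Me^{-z^2/(2-\varepsilon)}\leq Cze^{-z/4},\qquad\EE Q_i^0Q_l^0=(1+o(1))\Psi(z)^2\quad(i\neq l).
\]
Hence $\sum_iQ_i^0\to1/20$ in probability, and $\max_iQ_i^0\leq e^{-z/10}$ w.h.p.

Let $\mathcal F_n$ be generated by $\mathcal F_0$ and the observations. Given $\mathcal F_0$, each evaluation reveals one linear form of $g$, chosen according to the past. Orthonormalize these forms successively, and let $\Pi$ be the projection on their span. Each new coordinate is standard normal given the past. Thus $\EE\abs{\Pi g}^2\leq n$, and given $\mathcal F_n$, the tensor $g$ is Gaussian with mean $\Pi g$ and covariance $\mathrm{Id}-\Pi$.

Let $\mathcal T=\{i:\abs{\Pi\phi_i}^2>1/(nd^2)\}$. The Gram matrix of $(\phi_i)_{i\in\mathcal T}$ has norm at most $1+\abs{\mathcal T}d^{-j/5}$, so
\[
  \frac{\abs{\mathcal T}}{nd^2}\leq\sum_{i\in\mathcal T}\abs{\Pi\phi_i}^2\leq n\big(1+\abs{\mathcal T}d^{-j/5}\big).
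\]
This gives $\abs{\mathcal T}\leq2n^2d^2$. W.h.p., the indices in $\mathcal T$ therefore contribute at most $2n^2d^2e^{-z/10}=o(1)$ to $\sum_iQ_i^0$. Those with $y_i>2z$ contribute at most $M\Psi(2z)=o(1)$.

W.h.p., $\abs{\Pi g}^2\leq nd$ and all the $y_i$ are positive. Every other index then satisfies $0<y_i\leq2z$ and $\abs{\ip{\Pi g}{\phi_i}}\leq d^{-1/2}$, so that, uniformly,
\[
  \PR\{\zeta_i\geq z\mid\mathcal F_n\}=\Psi\bigg(\frac{y_i-\ip{\Pi g}{\phi_i}}{\sqrt{1-\abs{\Pi\phi_i}^2}}\bigg)=(1+o(1))\,Q_i^0 .
\]
We conclude that $\EE[N\mid\mathcal F_n]\geq1/20-o(1)$ w.h.p.

\emph{Step 4: conclusion.} Suppose that the estimator fails with probability at most $0.01$. The event $E=\{\widehat V\leq2W_*/5\}$ belongs to $\mathcal F_n$, and $\PR(E)\geq0.64-o(1)$ by~(\ref{eq:low}). By Step 3 and the Cauchy--Schwarz inequality, for large $d$,
\[
  \PR(E\cap\{N\geq1\})\geq\frac{\EE[N\one_E]^2}{\EE N^2}\geq\frac{0.64^2}{21}-o(1)>0.019 .
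\]
By~(\ref{eq:high}), the estimator fails on this event, up to a set of probability $o(1)$. This is a contradiction.
\end{proof}

\section{Example}
\label{sec:example}

Take Gaussian inputs and the Mat\'ern covariance with $s=5/2$, a common choice in computer experiments. The condition $\nu>3d/2$ then holds only for $d\leq2$. For large $d$, (\ref{eq:order}) and Theorems~\ref{thm:upper} and~\ref{thm:seq} give the following numbers of evaluations for volumes down to $e^{-L}$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
$L$ & Monte Carlo & Best fixed design & Sequential design\\
\hline
$L\leq\sqrt d$ & $e^{\Theta(L)}$ & at most $L^C$ & at most $L^C$\\
$d^\theta$, $0.995\leq\theta<1$ & $e^{\Theta(L)}$ & $d^{\Theta(1/(1-\theta))}$ & at most $d^C$\\
$d/\log^5d$ & $e^{\Theta(L)}$ & $d^{\Theta(\log d/\log\log d)}$ & at most $d^C$\\
$cd$ & $e^{\Theta(d)}$ & $d^{\Theta(\log d)}$ & at most $d^C$\\
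\hline
\end{tabular}
\end{center}

For the exponential covariance ($s=1/2$), the whole table remains valid except for its last entry, which we have not proved. We also do not know whether a polynomial sequential design exists for Gaussian inputs when $L$ is a large multiple of $d$. The constants have not been optimized, and the bounds count evaluations of $\xi$, not the work needed to compute~(\ref{eq:est}).

When $u$ is of order $\sqrt d$, the probability that some observation of Theorem~\ref{thm:upper} exceeds $u$ is at most $n\Psi(u)$, which tends to zero. The failure probability is thus estimated with a vanishing relative error although no failure is observed. This extrapolation relies on the isotropic Gaussian model, under which all our guarantees are stated.

\section{Appendix: Gaussian processes on spheres}

This section lists the classical results used above.

\paragraph{Caps and harmonics \citep[see][]{AH12}.} A coordinate of a uniform point of $\Sp$ has density proportional to $(1-t^2)^{(d-3)/2}$. Integration gives
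\begin{equation}\label{eq:cap}
  \omega\{\abs{\theta_1}\geq q\}\leq(1-q^2)^{(d-1)/2},\qquad\omega\{\theta_1\geq q\}\geq e^{-Cdq^2},
\end{equation}
the first for $0\leq q\leq1$ and the second for $d^{-1/2}\leq q\leq1/2$. The Legendre polynomials of $\Sp$, normalized by $P_j(1)=1$, satisfy
\begin{equation}\label{eq:rec}
  tP_j(t)=\frac{j+d-2}{2j+d-2}P_{j+1}(t)+\frac j{2j+d-2}P_{j-1}(t).
\end{equation}
Laplace's formula reads $P_j(t)=\EE(t+\mathrm i\sqrt{1-t^2}\,Y)^j$, where $Y$ is a coordinate of a uniform point of the unit sphere of $\RR^{d-1}$. Splitting according to whether $\abs Y\leq q$, we obtain
\begin{equation}\label{eq:legendre}
  \abs{P_j(t)}\leq\big(1-(1-q^2)^2\big)^{j/2}+(1-q^2)^{(d-2)/2}\qquad(\abs t\leq q).
\end{equation}

By the Funk--Hecke formula, averaging over the parallel $\{\theta':\ip\theta{\theta'}=t\}$ multiplies a spherical harmonic of degree $j$ by $P_j(t)$. Consequently, if a family of centered Gaussian processes on $\Sp$ has cross-covariances that depend only on $\ip\theta{\theta'}$, then their harmonic components of different degrees are independent. The component of degree $j$ of one such process has covariance $b_jP_j(\ip\theta{\theta'})$, with $b_j\geq0$.

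\paragraph{Polynomial inequalities \citep[see][]{Riv90}.} On a great circle, a polynomial $S$ of degree $p$ is a trigonometric polynomial. By Bernstein's inequality, its first two derivatives there are bounded by $p\ns S_\infty$ and $p^2\ns S_\infty$. By V.~Markov's inequality, if a polynomial of degree at most $K$ is bounded by one on $[-1,1]$, its coefficient of $t^l$ is at most $K^l/l!$ in modulus.

\paragraph{Gaussian inequalities \citep[see][]{AT07}.} Let $\eta$ be a continuous centered Gaussian process on a subset of a ball of radius $2$ in $\RR^{2d}$. If its variance is bounded and it is H\"older in mean square, with constants independent of $d$, then the Dudley and Borell inequalities give
\begin{equation}\label{eq:sup}
  \PR\{\ns\eta_\infty>C\sqrt d\}\leq e^{-d}.
\end{equation}
For a rotation invariant process on $\Sp$, these assumptions are preserved when the harmonic components are multiplied by numbers in $[-1,1]$.

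For a standard normal pair $(Z,Z')$ with correlation $\varrho$, and for $z,y\geq0$,
\begin{equation}\label{eq:tails}
  \Psi(z+y)\leq e^{-zy}\Psi(z),\qquad\PR\{Z\geq z,\,Z'\geq z\}\leq e^{-z^2/(1+\varrho)}.
\end{equation}
The derivative in $\varrho$ of $\PR\{Z\geq z,Z'\geq z'\}$ is the joint density at $(z,z')$, and $\abs{\Psi'(z)}\leq(1+\abs z)\Psi(z)$. Hence, for real $z,z'$ with $\abs\varrho\leq1/2$ and $\abs{\varrho zz'}\leq1$,
\begin{equation}\label{eq:cov}
  \abs{\cov(\one_{Z\geq z},\one_{Z'\geq z'})}\leq C\abs\varrho(1+\abs z)(1+\abs{z'})\Psi(z)\Psi(z').
\end{equation}

\paragraph{Isoperimetry \citep{BL96}.} Consider a probability measure with density $e^{-U}$ on a complete Riemannian manifold, with $\mathrm{Ric}+\nabla^2U\geq\kappa>0$. The $a$-neighborhood of a set of measure $\Psi(z)$ has measure at least $\Psi(z-a\sqrt\kappa)$. A $\Lambda$-Lipschitz function has variance at most $\Lambda^2/\kappa$. For the product of the sphere of radius $\sqrt{d-2}$ and a standard Gaussian line, $\kappa=1$.

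\paragraph{Langevin algorithm \citep[Theorem~4]{DK19}.} Let $\pi\propto e^{-U}$ on $\RR^D$, where $\nabla^2U$ has its spectrum in $[1/2,3/2]$. For $0<h\leq1$, let
\[
  Y_{l+1}=Y_l-h\big(\nabla U(Y_l)+\epsilon_l\big)+\sqrt{2h}\,Z_l,
\]
where $\abs{\epsilon_l}\leq\delta\leq1$, and $Z_l$ is standard Gaussian and independent of $\epsilon_l$ and of the past. In the quadratic Wasserstein distance $\mathcal W_2$,
\begin{equation}\label{eq:lmc}
  \mathcal W_2(\mathrm{law}(Y_l),\pi)\leq(1-h/2)^l\,\mathcal W_2(\mathrm{law}(Y_0),\pi)+6\sqrt{hD}+2\delta\sqrt D .
\end{equation}

\end{document}
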